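# Lift-and-project and Chvátal ranks of the prominent vertex inequalities of the acyclic coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braga and Marenco showed that the prominent vertex inequality on an even cycle of length $n\ge6$ with $k\ge1$ distinguished colors has disjunctive rank $k+1+\lfloor n/4\rfloor$. They left open the case $k=0$, the ranks for stronger lift-and-project operators, and the Chvátal rank. We address all three questions. For $n\ge10$ and $k\ge1$, the linear and semidefinite Lovász–Schrijver ranks and the Sherali–Adams rank equal
$$\min\{k-1+\lceil n/4\rceil,\ \max\{n/2,k+1\},\ n-2\}$$
if at least $k+4$ colors are available, and are at most one less otherwise. For the same $n$ and $k$, the Lasserre rank is $\Theta(\min\{n,\sqrt{n\log(2+k/n)}\})$. With at least four colors, the Chvátal rank is $\min\{k+1,3\}$. For $k=0$ we prove the conjectured disjunctive rank 1 and determine the anti-rank.

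**Mathematics Subject Classification.** 90C10, 05C15.

**Keywords.** Acyclic coloring, lift-and-project rank, Chvátal rank.

## 1. Introduction

A proper vertex coloring of a graph is *acyclic* if at least three colors appear on every cycle. The notion is due to Grünbaum [12]. Minimizing the number of colors is NP-hard and has applications to the estimation of sparse Hessians [9].

Braga, Delle Donne and Marenco [4] gave an integer programming model for this problem and six families of facets. Further facets appear in [6]. The *rank* of such an inequality is the number of rounds that a general strengthening procedure needs to derive it from the linear relaxation. Braga and Marenco [5] studied the six families under the operator of Balas, Ceria and Cornuéjols [2].

The *prominent vertex inequalities* depend on an even cycle of length $n$ and a set of $k$ colors. By [5, Thm. 4.9], their disjunctive rank is $k+1+\lfloor n/4\rfloor$ if $k\ge1$ and $(n,k)\ne(4,1)$. That paper conjectures rank 1 for $k=0$. It closes by asking for the missing cases, the ranks under other lift-and-project operators, and the Chvátal rank. A lower bound for the disjunctive rank implies none for these stronger procedures, and we know of no later work on these questions.

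In this work we study the three questions for the prominent vertex inequalities. As in [5], the graph is the cycle itself, and at least three colors are available. Put
$$\rho=\min\{k-1+\lceil n/4\rceil,\ \max\{n/2,k+1\},\ n-2\}.$$

- For $k=0$ the conjecture holds, and we determine the anti-rank (Theorem 4.1).
- For $n\ge10$ and $k\ge1$, each of the two Lovász–Schrijver ranks and the Sherali–Adams rank is $\rho-1$ or $\rho$. All three equal $\rho$ if there are at least $k+4$ colors (Theorem 4.4).
- For $n\ge10$ and $k\ge1$, the Lasserre rank is $\Theta(\min\{n,\sqrt{n\log(2+k/n)}\})$, with absolute constants (Theorem 4.6).
- The Chvátal rank is $\min\{k+1,3\}$ with at least four colors, and 1 with three colors (Theorem 4.7).

In particular, let $n\ge10$ and $1\le k\le\lfloor n/4\rfloor+1$, with at least $k+4$ colors. Then the lower bound of [5] holds for the semidefinite Lovász–Schrijver and Sherali–Adams operators with a loss of at most two rounds. Our proofs do not use [5, Thm. 4.9].

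The closest techniques come from the minimum knapsack problem. Its Lovász–Schrijver and Sherali–Adams ranks are studied in [1, 10, 18], and its Lasserre rank in [14, 15, 16]. We indicate below which ideas we take from these works.

Section 2 defines the operators and lists the tools we need. Section 3 presents the model and the inequalities. Section 4 contains the rank results and an extension to induced cycles of other graphs. Section 5 lists open problems.

## 2. The operators

Let $L\subseteq[0,1]^p$ be a rational polytope with variables $y_1,\dots,y_p$, described by affine constraints $g\ge0$. The bounds count as constraints, and an equation counts as two constraints.

For a set $\mathbb A$ of variables, the operator of [2] yields
$$P_{\mathbb A}(L)=\operatorname{conv}\{y\in L: y_i\in\{0,1\}\text{ for all }y_i\in\mathbb A\}.$$
The *disjunctive rank* of an inequality is the least $|\mathbb A|$ for which it is valid on $P_{\mathbb A}(L)$. Its *anti-rank* [5] is the largest $|\mathbb A|$ for which it is not.

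The Lovász–Schrijver relaxation $\mathrm{LS}(L)$ [20] consists of the points $y$ for which some symmetric matrix $Y$ satisfies
$$Ye_0=\operatorname{diag}Y=(1,y),\qquad Ye_i,\ Y(e_0-e_i)\in\operatorname{cone}(\{1\}\times L)\quad(1\le i\le p).$$
Requiring also $Y\succeq0$ gives $\mathrm{LS}_+(L)$. The iterates are denoted $\mathrm{LS}^r(L)$ and $\mathrm{LS}_+^r(L)$.

Polynomials in $y$ are taken modulo $y_i^2=y_i$. The next two relaxations consist of the points $(\mathcal Ey_1,\dots,\mathcal Ey_p)$, where $\mathcal E$ is a linear functional on polynomials with $\mathcal E1=1$.

- For the Sherali–Adams relaxation $\mathrm{SA}^r(L)$ [23], we require $\mathcal E(gJ)\ge0$ for every constraint $g$ and every product $J$ of at most $r$ factors $y_i$ or $1-y_i$.
- For the Lasserre relaxation $\mathrm{Las}^r(L)$ [17], we require $\mathcal E(f^2)\ge0$ when $\deg f\le r+1$, and $\mathcal E(gf^2)\ge0$ for every constraint $g$ when $\deg f\le r$.

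For $|\mathbb A|=r$ we have [18, 20]
$$\mathrm{Las}^r(L)\subseteq \mathrm{SA}^r(L)\subseteq\mathrm{LS}^r(L)\subseteq P_{\mathbb A}(L),\qquad \mathrm{LS}_+^r(L)\subseteq\mathrm{LS}^r(L).\tag{2.1}$$

A *Chvátal cut* of $L$ is an inequality $\pi y\ge\pi_0$ with integer data such that $\pi y>\pi_0-1$ on $L$. These cuts define the closure $L^{(1)}$, with iterates $L^{(r)}$. Finitely many cuts suffice to define each closure, and $\Phi^{(r)}=L^{(r)}\cap\Phi$ for every face $\Phi$ of $L$ [22, Sect. 23.1].

For each hierarchy, the rank of an inequality is the first level at which it is valid.

We use two standard facts about polynomials.

- *Symmetrization* [21]. If a polynomial has degree at most $\Delta$ in the indicator vectors of two sets, then its average over sets of sizes $i$ and $j$ is a polynomial in $(i,j)$ of total degree at most $\Delta$. The same holds for one set.
- *Markov–Lukács* [3, Thm. 3.72]. A polynomial $f\ge0$ on $[a,b]$ equals $\sigma_0+(t-a)\sigma_1+(b-t)\sigma_2+(t-a)(b-t)\sigma_3$, where the $\sigma_i$ are sums of squares of degree at most $\deg f$.

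We also need the following consequence of a theorem of Coppersmith and Rivlin.

**Lemma 2.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $1\le\Delta\le M-2$, let $\deg Q\le\Delta$, and suppose $|Q(i)|\le b$ for $i=2,\dots,M$. Then on $[0,M]$,*
$$|Q|\le b\exp\big(\kappa(1+\Delta^2/M)\big),\qquad |Q'|\le \frac{2b\Delta^2}{M}\exp\big(\kappa(1+\Delta^2/M)\big).$$

*Proof.* By [11], a polynomial of degree at most $\Delta\le M'$ that is bounded by 1 at $0,\dots,M'$ is bounded by $\exp(O(1+\Delta^2/M'))$ on $[0,M']$. This gives the first bound on $[2,M]$. By the extremal property of Chebyshev polynomials, extending it to $[0,2]$ costs a factor of at most $\exp(\Delta\sqrt{8/(M-2)})=\exp(O(1+\Delta^2/M))$. The second bound follows from Markov's inequality for derivatives. □

## 3. Integer programming formulation and the prominent vertex inequalities

Let $\mathbf C$ be the cycle $v_1\dots v_n$ with $n=2m\ge4$ and indices modulo $n$. Let $\mathbf C_1$ and $\mathbf C_2$ be the sets of vertices of odd and even index, respectively. Let $\mathcal T$ be a set of at least three colors.

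The relaxation $L$ of [4, 5] consists of the points $(x,w)\in[0,1]^p$, where $p=(n+1)|\mathcal T|$, that satisfy
$$\sum_{c\in\mathcal T}x_{vc}=1\qquad(v\in\mathbf C),\tag{3.1}$$
$$x_{uc}+x_{vc}\le w_c\qquad(uv\text{ an edge},\ c\in\mathcal T),\tag{3.2}$$
$$g_{cc'}:=\sum_{v\in\mathbf C}(1-x_{vc}-x_{vc'})-1\ge0\qquad(c\ne c').\tag{3.3}$$
Let $P$ be its integer hull, and let $L_0$ be the polytope obtained by dropping (3.3). We write $x(U,\mathcal S)=\sum_{v\in U,c\in\mathcal S}x_{vc}$ and $w(\mathcal S)=\sum_{c\in\mathcal S}w_c$. A vertex $v$ *has color* $c$ if $x_{vc}=1$.

**Definition 3.1** ([4, 5]). Let $c_0\ne c_1$ be colors, let $\mathcal D\subseteq\mathcal T\setminus\{c_0,c_1\}$, and put $k=|\mathcal D|$, $\mathcal D_0=\mathcal D\cup\{c_0\}$ and $\mathcal R=\mathcal T\setminus(\mathcal D_0\cup\{c_1\})$. The *prominent vertex inequality* is
$$x(\mathbf C\setminus v_2,c_0)+x(\mathbf C_2,\mathcal D_0)\le mw_{c_0}+w(\mathcal D)+x(\mathbf C_1,\mathcal R)+m-2.\tag{3.4}$$

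We abbreviate $a_v=x_{vc_0}$ and $w_0=w_{c_0}$. Put $s_v=x(v,\mathcal R)$ for $v\in\mathbf C_1$ and $s_v=x(v,\mathcal R\cup\{c_1\})$ for $v\in\mathbf C_2$. By (3.1), inequality (3.4) says that $F\ge0$, where
$$F=\alpha+w(\mathcal D)+\sum_v s_v-2,\qquad \alpha=mw_0-\sum_{v\ne v_2}a_v.$$
Using (3.1) at $v_2$ once more, we get $F=H-1$, where
$$H=\sum_{i=1}^m(w_0-a_{v_{2i-1}}-a_{v_{2i}})+\sum_{d\in\mathcal D}(w_d-x_{v_2d})+\sum_{v\ne v_2}s_v.\tag{3.5}$$
Every summand of $H$ is nonnegative on $L_0$.

**Lemma 3.2.** *The following hold on $L_0$.*

(i) *$\alpha\ge w_0-a_u\ge0$ for $u\in\mathbf C_1$, and $\alpha\ge a_v$ for $v\in\mathbf C_2$.*

(ii) *$F\ge s_v-1$ for every vertex $v$.*

(iii) *If three vertices have distinct colors, then $F\ge0$.*

*On $L$, each of the following conditions also implies $F\ge0$.*

(iv) *$\alpha\ge w_0$, and there is $c\in\mathcal D_0$ with $w_c=1$ such that $x(\mathbf C,c')\le w_{c'}$ for all $c'\in\mathcal D_0\setminus c$.*

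(v) *There is $d\in\mathcal D$ with $w_0=w_d=1$ and $x(\mathbf C_2\setminus v_2,\mathcal D_0\setminus d)=0$.*

*Proof.* (i) The graph $\mathbf C\setminus\{v_2,u\}$ has a perfect matching with $m-1$ edges. Summing (3.2) over it gives the first claim. For the second, take $u$ adjacent to $v$.

(ii) Choose $u\in\mathbf C_2\setminus v$. Then $\alpha+w(\mathcal D)+s_u\ge a_u+x(u,\mathcal D)+s_u=1$.

(iii) By (ii) we may assume $s_v=0$ at the three vertices. If two of their colors lie in $\mathcal D$, then $w(\mathcal D)\ge2$. Otherwise the colors are $c_0$, $c_1$ and some $d\in\mathcal D$, and the vertex of color $c_1$ lies in $\mathbf C_1$. Then $w_d=1$, and $\alpha\ge1$ by (i).

(iv) We have $F\ge w(\mathcal D_0)+x(\mathbf C,\mathcal R)-2\ge g_{cc_1}\ge0$.

(v) Here $\alpha=\sum_{u\in\mathbf C_1}(1-a_u)$. The quantity $1-a_v-x_{vd}$ equals $s_v$ for $v\in\mathbf C_2\setminus v_2$, and is at most $s_v+w(\mathcal D\setminus d)$ for $v=v_2$. Hence $F\ge g_{c_0d}\ge0$. □

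We identify a proper coloring with a 0/1 point by setting $w_c=0$ exactly for the unused colors $c\in\mathcal D_0$. This point lies in $P$ if the coloring uses at least three colors.

Let $z^{cc'}$ be the coloring with $c$ on $\mathbf C_1$ and $c'$ on $\mathbf C_2$. It lies in $L_0$ and has $g_{cc'}=-1$. Every other constraint (3.3) has slack at least $m-1$ at this point. For $d\in\mathcal D$,
$$F(z^{c_0d})=F(z^{c_1d})=F(z^{c_1c_0})=-1.$$

## 4. Ranks of the prominent vertex inequalities

### 4.1. The disjunctive rank and anti-rank for $\mathcal D=\emptyset$

**Theorem 4.1.** *If $k=0$, then (3.4) has disjunctive rank 1 and anti-rank $p-(n+1)$.*

*Proof.* Let $(x,w)\in L$ and $v\in\mathbf C_2$. If $a_v=0$, then $s_v=1$, so $F\ge0$ by Lemma 3.2(ii). If $a_v=1$, then $\alpha\ge1=w_0$, so $F\ge0$ by Lemma 3.2(iv). Thus the rank is at most 1.

It follows that at a point of $L$ with $F<0$, every vertex of $\mathbf C_2$ has at least two fractional variables. Suppose that there are only $n$ fractional variables in total. Then (3.2) forces $w_0=1$ and $a_u=0$ on $\mathbf C_1$. Lemma 3.2(i) and (iv) give $F\ge0$, a contradiction. Hence the anti-rank is at most $p-(n+1)$.

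For the lower bounds, take $c_2\in\mathcal R$ and the point $(1-\frac1m)z^{c_1c_0}+\frac1m z^{c_1c_2}$ of [5, Fig. 10]. It lies in $L$, has $F=-1/m$, and has exactly $n+1$ fractional coordinates. □

This last point has $x_{v_3c_0}=0$. So the variable $x_{v_3c_0}$, proposed in [5] for proving the conjecture, does not suffice.

### 4.2. The Lovász–Schrijver and Sherali–Adams ranks

For the upper bound we use a question-and-answer argument of the kind used in [7]. A *question* asks for the 0/1 value of a variable or for the color of a vertex. A sequence of answers defines a possibly empty face of $L$.

**Lemma 4.2.** *Suppose that an adaptive strategy with at most $r$ questions always ends at a face on which $F\ge0$. Then (3.4) is valid for $\mathrm{LS}^r(L)$.*

*Proof.* Let $K\subseteq L$ be convex, and let $y\in\mathrm{LS}(K)$ have matrix $Y$. Every column of $Y$ satisfies the homogenized equations (3.1). Since $Y$ is symmetric, $Ye_0=\sum_cYe_{vc}$ for each vertex $v$. Also $Ye_0=Ye_i+Y(e_0-e_i)$ for each variable $y_i$.

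Thus, for any question, $y$ is a convex combination of points of $K$ at which that question has an answer. These points keep all 0/1 coordinates of $y$. If $F(y)<0$, one of them also has $F<0$. Starting from a violating point of $\mathrm{LS}^r(L)$ and following the strategy, we would reach a violating point of the final face. □

The lower bound uses probability distributions with one infeasible point in their support, in the spirit of the examples in [1, 10, 18]. For a fixed 0/1 point $z$, the *block* of a 0/1 point $y$ is the set of variables on which $y$ and $z$ differ.

**Lemma 4.3.** *Let $z=z^{cc'}$ satisfy $F(z)=-1$, and put $g=g_{cc'}$. Let $\mathcal Y$ be a set of 0/1 points of $P$ with $g\ge1$ such that $\sum_{y\in\mathcal Y}F(y)/g(y)<1$. Suppose that every set of variables meeting all their blocks has at least $\tau\ge1$ elements. Then the $\mathrm{LS}_+$ and $\mathrm{SA}$ ranks of (3.4) are at least $\tau$.*

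*Proof.* Give $z$ weight 1 and each $y\in\mathcal Y$ weight $1/g(y)$, and normalize. The mean of this distribution has $F<0$.

Condition on an event of positive probability that fixes at most $\tau-1$ variables. If the event contains $z$, it also contains a point of $\mathcal Y$ whose block avoids these variables. That point cancels the contribution of $z$ to the expectation of $g$. All other constraints hold on the whole support. Hence every such conditional mean lies in $L$, and the mean lies in $\mathrm{SA}^{\tau-1}(L)$.

By induction on $j$, the conditional means given at most $\tau-1-j$ variables lie in $\mathrm{LS}_+^j(L)$. For the induction step, take $Y$ to be the conditional second-moment matrix of $(1,y)$. In particular, the mean lies in $\mathrm{LS}_+^{\tau-1}(L)$. □

**Theorem 4.4.** *Let $n\ge10$ and $k\ge1$. Each of the $\mathrm{LS}$, $\mathrm{LS}_+$ and $\mathrm{SA}$ ranks of (3.4) is $\rho-1$ or $\rho$. If $|\mathcal R|\ge2$, all three equal $\rho$.*

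*Proof.* We begin with the upper bound. By (2.1) and Lemma 4.2, it suffices to give a strategy for each of the three terms in $\rho$. Roman numerals refer to Lemma 3.2, and we disregard answers that define an empty face.

**Strategy 1: $n-2$ questions.** Ask for the colors of $v_3,\dots,v_n$. By (ii) and (iii), we may assume that $\mathbf C_2\setminus v_2$ has a single color $c\in\mathcal D_0$ and that $\mathbf C_1\setminus v_1$ has a different single color $c'\notin\mathcal R$.

- If $c'\in\mathcal D$, then $\alpha+w(\mathcal D)\ge2$, using (i) when $c=c_0$.
- If $c'=c_0$, then (v) applies.
- If $c'=c_1$, then $\alpha\ge w_0$ by (i). Colors other than $c,c_1$ occur only on the edge $v_1v_2$, so (iv) applies.

The other two strategies first ask for the color of $v_4$. If it lies outside $\mathcal D_0$, then (ii) applies. If it is $c_0$, then $\alpha\ge1$, and we ask for all $w_d$ with $d\in\mathcal D$. Either one of them is 1 or (iv) applies, so $k+1$ questions suffice.

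Assume therefore that $v_4$ has color $d\in\mathcal D$. We may stop as soon as we know that $\alpha\ge1$, or that $w_{d'}=1$ for some $d'\in\mathcal D\setminus d$. If we learn that $w_0=0$, then asking for these $k-1$ variables $w_{d'}$ finishes, by (iv).

**Strategy 2: $\max\{m,k+1\}$ questions.** Ask for $w_0$. If it is 0, we finish with $k+1$ questions in total. If it is 1, ask for the colors of $v_6,v_8,\dots,v_n$, for a total of $m$ questions. Any color other than $d$ gives $\alpha\ge1$, or $w_{d'}=1$, or $s_v=1$. If all these colors are $d$, then (v) applies.

**Strategy 3: $k-1+\lceil m/2\rceil$ questions.** This number is at least $k+2$, since $m\ge5$. Let
$$U=\{v_{4i+3}:1\le i\le\lceil m/2\rceil-1\}.$$
Each of $v_6,v_8,\dots,v_n$ has a neighbor in $U$. Ask for $a_{v_7}$.

- If it is 0, ask for $w_0$. The answer 1 gives $\alpha\ge1$. The answer 0 lets us finish with $k+2$ questions in total.
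- If it is 1, then $w_0=1$. Ask for the remaining $a_u$ with $u\in U$ and for all $w_{d'}$ with $d'\in\mathcal D\setminus d$. The total is $1+|U|+k-1$. An answer $a_u=0$ gives $\alpha\ge1$, and an answer $w_{d'}=1$ also lets us stop. Otherwise (v) applies.

For the lower bound, assume first that $\mathcal R$ contains two colors $c_2,c_3$. Fix $d\in\mathcal D$. We apply Lemma 4.3 twice. In the tables, $d'$ ranges over $\mathcal D\setminus d$, and every recoloring is proper and uses three colors.

**First family.** Start from $z=z^{c_0d}$.

| | Recoloring | $F$ | $g$ | Block is contained in |
|---|---|---|---|---|
| (a) | any $v\in\mathbf C_2\setminus v_2$ gets $c_0$, and its neighbors get $c_1$ | 0 | 1 | the $x$-variables of these three vertices |
| (b) | any two vertices of $\mathbf C_2$ get $d'$ | 0 | 1 | $w_{d'}$ and the $x$-variables of the two vertices |
| (c) | $v_1$ gets $c_2$, and the rest of $\mathbf C_1$ gets $c_1$ | 0 | $m-1$ | $w_0$ and the $x$-variables of $\mathbf C_1$ |
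| (d) | $v_2$ gets $c_2$, and the rest of $\mathbf C_2$ gets $c_1$ | $m-2$ | $m-1$ | $w_d$ and the $x$-variables of $\mathbf C_2$ |

Let $\mathbb A$ meet all the blocks. If $\mathbb A$ omits some $w_{d'}$, then by (b) it contains variables of at least $m-1$ vertices of $\mathbf C_2$. By (c) it contains one more variable.

Otherwise $\mathbb A$ contains all $k-1$ variables $w_{d'}$. None of them lies in the $m$ blocks of types (a) and (d), and every other variable lies in at most two of those blocks. Therefore
$$|\mathbb A|\ge\tau_1:=\min\{m,\ k-1+\lceil m/2\rceil\}.$$

**Second family.** Start from $z=z^{c_1d}$.

| | Recoloring | $F$ | $g$ | Block is contained in |
|---|---|---|---|---|
| (e) | any two nonadjacent vertices get $d'$ | 0 | 1 | $w_{d'}$ and the $x$-variables of the two vertices |
| (f) | $\mathbf C_1\setminus v_1$ gets $c_0$ | 0 | $m-2$ | $w_0$ and the $x$-variables of $\mathbf C_1$ |
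| (g) | $v_2$ gets $c_2$, and the rest of $\mathbf C_2$ gets $c_3$ | $m-2$ | $m-1$ | $w_d$ and the $x$-variables of $\mathbf C_2$ |

Again let $\mathbb A$ meet all the blocks. If $\mathbb A$ omits some $w_{d'}$, then by (e) the vertices with no variable in $\mathbb A$ are pairwise adjacent. Hence $|\mathbb A|\ge n-2$. Otherwise $\mathbb A$ contains the $k-1$ variables $w_{d'}$ and two more for the disjoint blocks (f) and (g). Therefore
$$|\mathbb A|\ge\tau_2:=\min\{n-2,\ k+1\}.$$

In both families $\sum F/g=(m-2)/(m-1)<1$. Since $m\le n-2$ and $k+1\le k-1+\lceil m/2\rceil$, we have $\max\{\tau_1,\tau_2\}=\rho$. Lemma 4.3 and (2.1) show that all three ranks are at least $\rho$.

If $|\mathcal R|\le1$, omit (c), (d) and (g). Each of the two counts decreases by at most one, which gives the bound $\rho-1$. □

### 4.3. The Lasserre rank

We first set up the certificates for the upper bound. Call the following polynomials *relations*:
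$$1-\sum_cx_{vc},\qquad x_{vc}x_{vc'}\ \ (c\ne c'),\qquad x_{uc}x_{vc}\ \ (uv\text{ an edge}),\qquad x_{vc}(1-w_c).$$
Write $f\equiv f'$ *in degree* $\Delta$ if $f-f'$ is a sum of relations multiplied by polynomials of degree at most $\Delta$. Say that $f$ is *certified in degree* $\Delta$ if $f\equiv\sum f_i^2$ in degree $\Delta$, with $\deg f_i\le\Delta$. Nonnegative combinations preserve this property. A product of a bounded number of such polynomials is certified in degree $O(\Delta+1)$.

Let $\mathcal E$ be a Lasserre functional of level $r\ge\max\{\Delta,2\}$. We claim that $\mathcal Ef\ge0$ whenever $f$ is certified in degree $\Delta$. It suffices to show that $\mathcal E(hq)=0$ for every relation $h$ and every $q$ with $\deg q\le r$.

For the linear relations this holds because every monomial is its own square. Each quadratic relation satisfies $h=h^2$ and $h^2g=-h$, where $g$ is respectively
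$$1-x_{vc}-x_{vc'},\qquad 1-x_{uc}-x_{vc},\qquad w_c-x_{vc}.$$
Each such $g$ is a nonnegative combination of constraints. Hence $\mathcal E(h^2)=0$, and Cauchy–Schwarz gives $\mathcal E(hq)=0$.

Call an affine form $\beta$ *Boolean* if $\beta^2\equiv\beta$ in degree 0. The variables, the slacks of (3.2), the forms $x(v,\mathcal S)$ and the summands of (3.5) are Boolean. If $\beta$ is Boolean, so is $1-\beta$, and both are certified in degree 1.

The next lemma combines the falling-factorial certificates of [19] with the Markov–Lukács theorem, as in [15].

**Lemma 4.5.** *Let $X$ be a sum of $N$ Boolean forms, and let $0\le\ell<N$ be an integer. Suppose that a univariate polynomial $\varphi$ vanishes at $0,\dots,\ell-1$ and is nonnegative on $[\ell,N]$. Then $\varphi(X)$ is certified in degree $O(1+\deg\varphi)$.*

*Proof.* Write $X=\sum\beta_i$ and $(t)_j=t(t-1)\cdots(t-j+1)$. Then
$$(X)_j\equiv j!\sum_{|I|=j}\prod_{i\in I}\beta_i^2$$
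in degree $O(j)$. Also $N-X=\sum(1-\beta_i)$ is certified in degree 1. Factor $\varphi(t)=(t)_\ell f(t)$, so that $f\ge0$ on $[\ell,N]$. Apply the Markov–Lukács theorem to $f$ and use $(t)_\ell(t-\ell)=(t)_{\ell+1}$. □

**Theorem 4.6.** *For $n\ge10$ and $k\ge1$, the Lasserre rank of (3.4) is*
$$\Theta\Big(\min\big\{n,\ \sqrt{n\log(2+k/n)}\big\}\Big).$$
*The implied constants do not depend on $n$, $k$ or $|\mathcal T|$.*

*Proof.* **Upper bound.** Put $\Lambda=2+k/n$ and $\ell=\lceil\ln\Lambda\rceil$. By Theorem 4.4 and (2.1), the rank is at most $n-2$. It therefore suffices to prove the bound $O(\sqrt{n\ell})$ when $\ell<n-1$. We use the form $F=H-1$, where $H$ is a sum of $N=m+k+n-1\le\Lambda n$ Boolean forms.

*Step 1: a local certificate.* Fix colors $c\ne c'$, and put
$$J=x_{v_1c}x_{v_2c'},\qquad \gamma_v=1-x_{vc}-x_{vc'},\qquad S=\sum_v\gamma_v.$$
Thus $g_{cc'}=S-1$. We claim that $J\gamma_vF$ is certified in degree $O(1)$ for every $v$.

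For $v\in\{v_1,v_2\}$ we have $J\gamma_v\equiv0$. For any other $v$, we have $J\gamma_v\equiv\sum_{c''\ne c,c'}Jx_{vc''}$. Fix such a color $c''$. By Lemma 3.2(iii) and Farkas' lemma, $F$ is the sum of

- a nonnegative combination of 1, the slacks of the bounds and the slacks of (3.2), and
- a linear combination of the linear relations and of $1-x_{v_1c}$, $1-x_{v_2c'}$ and $1-x_{vc''}$.

Multiply by $Jx_{vc''}$, which is its own square. The last three forms vanish, and all the slacks are Boolean. This proves the claim. Summing over $v$ shows that $JSF$ is also certified in degree $O(1)$.

*Step 2: two univariate polynomials.* For an integer $b\ge1$ and $B>0$, the identity
$$f_{b,B}(B\sin^2\omega)=\frac{\sin((2b+1)\omega)}{(2b+1)\sin\omega}$$
defines a polynomial of degree $b$. It satisfies $f_{b,B}(0)=1$ and $tf_{b,B}(t)^2\le B/b^2$ on $[0,B]$. Let $\theta=f_{\lceil\sqrt n\rceil,N}$, so that
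$$\theta(0)=1,\qquad t\,\theta(t)^2\le\Lambda\quad\text{on }[0,N].\tag{4.1}$$

As in [13], we next combine prescribed integer roots with a damping factor. With $b=\lceil3\sqrt{n/\ell}\rceil$, put
$$q(t)=f_{b,n}(t)^{2\ell+1}\prod_{i=1}^{\ell}(1-t/i).$$
Its degree is $O(\sqrt{n\ell})$. On $[\ell,n]$ we have $f_{b,n}(t)^2\le\ell/(9t)$, and the product has absolute value at most $t^\ell/\ell!\le(3t/\ell)^\ell$. Hence $q(t)^2\le9^{-\ell-1}\ell/t$ on this interval.

Put $\zeta(t)=(1+\Lambda t)q(t)^2$. Since $\Lambda\le3^\ell$,
$$\zeta(0)=1,\qquad\zeta(1)=\dots=\zeta(\ell)=0,\qquad0\le\zeta\le1\ \text{ on }[\ell,n].\tag{4.2}$$
Let $\psi$ be the polynomial $(1-\zeta(t))/t$. Then $1-\zeta=t^2\psi^2+t\zeta\psi$.

*Step 3: the certificate.* Evaluate $\theta$ at $H$, and evaluate $q,\zeta,\psi$ at $S$. Then
$$F=(S-1)(q\theta F)^2+q^2(F+F^2\theta^2)+SFq^2(\Lambda-F\theta^2)+S^2F\psi^2+SF\zeta\psi.\tag{4.3}$$
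Indeed, the first three terms add up to $F\zeta$, and the last two to $F(1-\zeta)$.

Multiply (4.3) by $J=J^2$. The first term becomes $g_{cc'}(Jq\theta F)^2$, a constraint times a square. The other four become certified in degree $O(\sqrt{n\ell})$, for the following reasons.

- The polynomial $(t-1)+(t-1)^2\theta(t)^2$ vanishes at 0 and is nonnegative on $[1,N]$. So Lemma 4.5 certifies $F+F^2\theta^2$.
- By (4.1), $\Lambda-(t-1)\theta(t)^2\ge0$ on $[0,N]$. So Lemma 4.5 certifies $\Lambda-F\theta^2$, and Step 1 certifies $JSF$.
- The fourth term becomes the product of $JSF$, $S$ and $\psi^2$.
- Since $\gamma_v(1-\gamma_v)\equiv0$, we have
$$JSF\zeta\psi\equiv\sum_vJ\gamma_vF\cdot(\zeta\psi)(1+S-\gamma_v).$$
Here $S-\gamma_v$ is a sum of $n-1$ Boolean forms. By (4.2), Lemma 4.5 applies to the polynomial $t\mapsto(\zeta\psi)(1+t)$.

Thus $\mathcal E(JF)\ge0$ at a level $O(\sqrt{n\ell})$. Summing over all ordered pairs $c\ne c'$ and using $\sum J\equiv1$ gives $\mathcal EF\ge0$.

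**Lower bound.** Following the method of [14, 16], we symmetrize the multiplier of one constraint. Let $r$ be the rank and $\Delta=2r$. Fix $d\in\mathcal D$, and put $z=z^{c_0d}$ and $g=g_{c_0d}$. Let $\mathcal X$ be the set of 0/1 points that satisfy all constraints except possibly $g\ge0$.

For every $\eta>0$ there is a sum $\sigma$ of squares of polynomials of degree at most $r$ such that
$$g\sigma\le F+\eta\quad\text{on }\mathcal X.\tag{4.4}$$
Otherwise $F$ lies outside the closure of the convex cone $\{g\sigma+h:h\ge0\}\subseteq\mathbb R^{\mathcal X}$. Separation then gives a probability distribution on $\mathcal X$ with $\mathcal E(g\sigma)\ge0$ for all such $\sigma$ and with $\mathcal EF<0$. This contradicts validity at level $r$.

*Step 1: the dependence on $n$.* Put $M=\lfloor m/2\rfloor$. The recolorings of type (a) centered at $v_4,v_8,\dots,v_{4M}$ affect disjoint sets of vertices. Applying any $j$ of them to $z$ gives a point of $\mathcal X$ with $F=j-1$ and $g=2j-1$. This point depends affinely on the indicator vector of the chosen recolorings.

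Take $\eta=1/4$ and symmetrize $\sigma$. We obtain a polynomial $Q$ of degree at most $\Delta$ with
$$Q(0)\ge\tfrac34,\qquad Q(1)\le\tfrac14,\qquad0\le Q(j)\le1\quad(j=2,\dots,M).$$
Either $\Delta\ge M-1$, or Lemma 2.1 gives $\frac12\le(2\Delta^2/M)\exp(\kappa(1+\Delta^2/M))$. In both cases $\Delta=\Omega(\sqrt n)$.

*Step 2: the dependence on $k$.* Now put $M=m-1$ and $K=k-1$. If $K<M$, Step 1 suffices. If $\Delta>M-2$, there is nothing left to prove. So assume $K\ge M$ and $\Delta\le M-2$.

Given $U\subseteq\mathbf C_2\setminus v_2$, $W\subseteq\mathcal D\setminus d$ and $d'\in W$, modify $z$ by recoloring $U$ with $d'$ and setting $w_c=1$ for all $c\in W$. The resulting point lies in $\mathcal X$ and has $F=|W|-1$ and $g=|U|-1$.

For fixed $d'$, this point is affine in the indicator vectors of $U$ and $W\setminus d'$. Hence the average of $\sigma$ over $|U|=i$, $|W|=j\ge1$ and $d'\in W$ is a polynomial $Q(i,j)$ of total degree at most $\Delta$.

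When $U=\emptyset$, the point depends only on $W$. The dependence is affine and gives $z$ at $W=\emptyset$. The corresponding univariate symmetrization agrees with $Q(0,j)$ at the $K>\Delta$ values $j=1,\dots,K$, and hence identically. Thus $Q(0,0)=\sigma(z)\ge1-\eta$.

Let $\eta\to0$. By (4.4), the values of $Q$ on $\{2,\dots,M\}\times\{2,\dots,K\}$ stay bounded, and these values determine $Q$. A subsequence therefore converges to a polynomial, again called $Q$, with $Q(0,0)\ge1$, $Q(0,2)\ge0$ and
$$0\le Q(i,j)\le j-1\qquad(i=2,\dots,M,\ \ j=1,\dots,K).$$
The polynomial $Q(\cdot,1)$ has $M-1>\Delta$ roots, so $Q=(j-1)Q_1$ for some polynomial $Q_1$. Put $h(i)=Q_1(i,2)-Q_1(i,0)$ and $u=\Delta^2/M$. Then $h(0)=Q(0,2)+Q(0,0)\ge1$.

For $i=2,\dots,M$, we have $|Q_1(i,j)|\le1$ at $j=2,\dots,K$. The derivative bound of Lemma 2.1 gives
$$|h(i)|\le\frac{4\Delta^2}{K}\exp(\kappa(1+u)).$$
Applying the first bound of Lemma 2.1 to $h$ at 0, we get
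$$K/M\le4u\exp(2\kappa(1+u)).$$
Since $u=\Omega(1)$ by Step 1, it follows that $u=\Omega(\log(2+k/n))$, as required. □

### 4.4. The Chvátal rank

**Theorem 4.7.** *For every even $n\ge4$, the Chvátal rank of (3.4) is $\min\{k+1,3\}$ if $|\mathcal T|\ge4$, and is 1 if $|\mathcal T|=3$.*

*Proof.* We begin with the upper bound. Let $\Phi$ be the face of $L$ defined by $H=0$. If $\Phi^{(t)}=\emptyset$, then $H>0$ on $L^{(t)}$, and so $H\ge1$ on $L^{(t+1)}$.

On $\Phi$, Lemma 3.2(ii) gives $s_v=0$ for all $v$. Hence, for $v\in\mathbf C_2$,
$$1=\alpha+w(\mathcal D)\ge a_v+x(v,\mathcal D)=1.$$
It follows that $a_v=\alpha$ and $x_{vd}=w_d$ for $d\in\mathcal D$. By (3.2) and (3.5), every $u\in\mathbf C_1$ then has $x(u,\mathcal D)=0$, $a_u=a_{v_1}$ and $x_{uc_1}=1-a_{v_1}$.

The constraints $g_{c_0c_1}\ge0$, $g_{c_1d}\ge0$ and $g_{c_0d}\ge0$ now imply, respectively,
$$w(\mathcal D)>0,\qquad w_d-a_{v_1}<1,\qquad w_d+a_{v_1}<2.$$
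Thus $\Phi=\emptyset$ if $k=0$. Rounding shows that $w(\mathcal D)\ge1$ and $w_d\le\min\{a_{v_1},1-a_{v_1}\}\le\frac12$ on $\Phi^{(1)}$. Thus $\Phi^{(1)}=\emptyset$ if $k=1$. A second rounding gives $w_d\le0$, so $\Phi^{(2)}=\emptyset$ for every $k$. The rank is therefore at most $\min\{k+1,3\}$.

The rank is always positive. For $k=0$ this follows from Theorem 4.1. For $k\ge1$, the midpoint of $z^{c_0d}$ and $z^{c_1d}$ lies in $L$ and has $F=-1$. This settles $k=0$.

Suppose $|\mathcal T|=3$ and $k=1$. Then (3.3) gives $x(\mathbf C,c)\ge1$ for every $c$, so all $w_c$ equal 1 on $L^{(1)}$. The integral form $\alpha+\sum s_v+1-w_0$ is positive on $L$, since it can vanish on $L_0$ only if $x$ is the coloring $z^{c_0d}$. Hence this form is at least 1 on $L^{(1)}$, and the rank is 1.

It remains to prove the lower bound for $|\mathcal T|\ge4$ and $k\ge1$. Let $Z$ be the set of 0/1 points of $P$ with $F=0$. Let $\hat z$ be its barycenter, and put
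$$V=\operatorname{span}(Z-Z),\qquad B=\{z^{c_0d},z^{c_1d}:d\in\mathcal D\}.$$
All points of $B$ are congruent modulo $V$, for the following two reasons.

- Recoloring $v_2$ with a color outside $\{c_0,c_1,d\}$ adds the same vector to $z^{c_0d}$ and to $z^{c_1d}$, and both results lie in $Z$.
- Recoloring $\mathbf C_1\setminus v_1$ with $c_0$ does the same for $z^{c_1d}$ and $z^{c_1d'}$.

We claim that the rank exceeds $t$ whenever $L^{(t-1)}$ contains a point $\bar z\in\operatorname{conv}B$. Fix $z\in B$, and let $\pi y\ge\pi_0$ be one of finitely many cuts of $L^{(t-1)}$ that define $L^{(t)}$. If it is tight at $\hat z$, then it is tight on all of $Z$, so $\pi$ vanishes on $V$. In that case $\pi z=\pi\bar z>\pi_0-1$, and hence $\pi z\ge\pi_0$. For small $\varepsilon>0$, the point $(1-\varepsilon)\hat z+\varepsilon z$ therefore satisfies all the cuts. It has $F=-\varepsilon$, which proves the claim.

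The midpoint used above now shows that the rank is at least 2.

If $k\ge2$, take distinct $d,d'\in\mathcal D$. The points $z^{c_0d},z^{c_1d},z^{c_1d'},z^{c_0d'}$ form a parallelogram with integral side vectors $\delta_1,\delta_2$ and center $\bar z$. The four midpoints $\bar z\pm\delta_i/2$ lie in $L$. We apply the half-integrality argument of [8]. For integral $\pi$, we have $\pi\bar z\in\frac12\mathbb Z$. If $\pi\bar z$ is not an integer, then some $\pi\delta_i\ne0$, and so $\min_L\pi y\le\pi\bar z-\frac12$. In either case $\lceil\min_L\pi y\rceil\le\pi\bar z$. Hence $\bar z\in L^{(1)}$, and the rank is at least 3. □

### 4.5. Induced cycles in other graphs

For a connected graph $G$, the model of [4] has (3.1) for every vertex, (3.2) for every edge and (3.3) for every cycle.

**Corollary 4.8.** *Let $\mathbf C$ be an induced even cycle of $G$, and assume $|\mathcal R|\ge|V(G)|-n+2$. Then Theorems 4.4, 4.6 and 4.7 hold, under their stated hypotheses, for the relaxation of $G$.*

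*Proof.* The upper bounds use only constraints of $\mathbf C$, and all of these are present.

For the lower bounds, give each vertex outside $\mathbf C$ its own color from $\mathcal R$. Set $w=1$ on these private colors and use them nowhere else. Let $L'$ be the relaxation of $\mathbf C$ with the remaining colors, at least two of which lie in $\mathcal R$. Every point of $L'$, extended in this way, satisfies (3.1) and (3.2) for $G$.

Any cycle $A\ne\mathbf C$ contains an outside vertex $u$. If the color of $u$ is not in $\{c,c'\}$, then (3.3) holds for $A,c,c'$. If its color is $c$, then $x(A,c)=1$. Moreover $x(A,c')\le|A|-2$, because $A\setminus u$ contains an edge. So (3.3) holds again.

Thus the relaxation of $G$ contains the product of $L'$ with a fixed 0/1 point. Each operator is monotone and commutes with taking such a product, so the lower bounds transfer. □

## 5. Conclusions and open problems

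The prominent vertex inequalities separate the standard strengthening procedures. For $n\ge10$ and $1\le k\le n$, the Lovász–Schrijver and Sherali–Adams operators need $\Theta(n)$ rounds, the Lasserre operator needs $\Theta(\sqrt n)$, and three rounds of Chvátal cuts suffice. For fixed $n\ge10$, all these ranks stay bounded as $k$ grows, whereas the disjunctive rank does not.

The following questions remain open.

- Theorem 4.4 leaves a gap of one when $|\mathcal R|\le1$, and it does not cover $n\le8$.
- Theorem 4.6 determines the Lasserre rank only up to a constant factor.
- We have not treated the other five families of [4] or the facets of [6]. The arguments of Lemmas 4.2 and 4.3 may be useful for them.
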